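# Unweighted First-Order Model Counting: Hardness Results and a Dichotomy at Every Fixed Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference aims to evaluate a fixed relational model in time polynomial in its domain sizes. Hardness proofs for conjunctive queries vary the weights, so they do not show that any particular model is hard. Beame, Van den Broeck, Gribkoff and Suciu accordingly left open the complexity of unweighted model counting for conjunctive queries. We introduce a technique that uses two families of primes to change the weights of a model while varying only its domain sizes. First, we classify all self-join-free conjunctive queries over typed domains, at *every* fixed choice of rational probabilities in $(0,1)$. Each query is either tractable at all these choices or $\#\mathrm P_1$-hard at each of them. In particular, counting the models of the triangle query is $\#\mathrm P_1$-complete. Second, we prove that counting transitive relations by their number of sources, and triangle-free graphs by the degree of one vertex, is $\#\mathrm P_1$-complete. Finally, over a single domain, we give a hard unweighted conjunctive query, and a one-formula Markov logic network that is hard at every nontrivial rational weight.

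## 1 Introduction

Statistical relational models, such as Markov logic networks (MLNs) [1], describe large populations with a few weighted formulas. Their partition functions and marginals, which are needed for both prediction and weight learning, reduce to symmetric weighted first-order model counting. A model is *domain-liftable* if inference takes time polynomial in the sizes of its domains [2]. All two-variable models are liftable [2, 3], even with counting quantifiers [4].

Much less is known about simple rules with three variables. Beame et al. [5] constructed a hard three-variable sentence by encoding a universal Turing machine, and derived from it a hard conjunctive query with self-joins. They asked which self-join-free queries are tractable, and singled out cycles and transitivity as natural candidates for hardness. Separately, they pointed out that the complexity of *unweighted* counting was unknown for conjunctive queries, with or without self-joins.

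The second question matters because liftability concerns a model whose weights are fixed. A reduction that evaluates the model at many weights and interpolates only rules out an algorithm that handles all weights at once. It leaves open that the uniform distribution, or the weights learned from a data set, are easy. Once the weights are fixed and there is no evidence, a reduction controls nothing but a few domain sizes.

We show that this control is enough. Counting modulo a prime $p$ can force $p$ individuals to behave as copies of one another. Copies change the effective weights, but by Fermat's little theorem the change is invisible modulo $p$. We therefore observe it modulo a second prime $q$, and then remove both primes by Chinese remaindering.

Our contributions are the following.

- We show that the probabilities of the maximal atoms of a query can be varied freely, using only an oracle for one fixed choice of probabilities.
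- We classify self-join-free conjunctive queries at every fixed choice of rational probabilities in $(0,1)$, with one domain per variable. This includes unweighted counting.
- We prove unweighted hardness for transitive relations, partial orders and triangle-free graphs, counted by size and one further parameter.
- Over a single domain, we answer the question of [5] on unweighted conjunctive queries, and we exhibit a hard MLN with one formula.

## 2 Background

**Queries.** A *query* $Q$ is an existentially quantified conjunction of atoms with distinct relation symbols, no constants, and no variable repeated within an atom. Its negation is a clause. We identify an atom with its set of variables and write $xy$ for $\{x,y\}$.

Each variable $x$ has its own domain of size $n_x$. A random *world* contains each tuple of atom $a$ independently with probability $\pi_a$. A *match* is an assignment that satisfies all atoms. We study
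$$F_Q(\mathbf n;\pi)=\Pr(\text{there is no match}).$$
When all $\pi_a=1/2$, this is unweighted model counting up to normalization. Since $F_Q$ is a polynomial in $\pi$, we may evaluate it at arbitrary rationals. We keep probabilistic language in that case, as the factorizations we use are polynomial identities.

**Complexity.** Sizes are given in unary. A fixed number of sizes can be encoded as one by a polynomial pairing function. The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input [6], and hardness refers to polynomial-time Turing reductions. A polynomial-time algorithm for a $\#\mathrm P_1$-hard function would imply $\mathrm E=\mathrm{NE}$ [7].

## 3 Other Related Works

**Limits of lifting.** The closest work is [5]. It proves that $\gamma$-acyclic queries are tractable, reduces cycles to $\beta$-cyclic queries, and suggests that $\beta$-acyclicity could be the boundary. Later lower bounds concern two-variable logic with additional axioms, such as two linear orders [8]; see also [9]. These results design a sentence that simulates a machine. Here the sentence and its weights are given, and the machine must be encoded in the domain sizes.

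**Removing weights.** When an arbitrary database is part of the input, Amarilli and Kimelfeld [10] showed that the dichotomy of Dalvi and Suciu [11] persists at probability $1/2$. Kenig and Suciu [12] treat unions of queries. These reductions build gadgets inside the database, which is not available in our setting.

**Modular counting.** We use several known ideas: passing to the fixed points of a $p$-group, as in modular homomorphism counting [13]; recovering a count from many primes, as for linear extensions [14]; and modulus-amplifying polynomials [15, 16]. Interpolation and inclusion–exclusion are standard in lifted inference [4, 5].

## 4 Changing Weights with Two Primes

Fix a positive integer $D$, which will be a common denominator of the model's probabilities. Rationals whose denominators divide a power of $D$ can be reduced modulo powers of any prime not dividing $D$.

**Definition 1.** A *system of size $T$* is a finite set $\Omega$ with a weight $\mu:\Omega\to\mathbb Q$ and a statistic $J:\Omega\to\mathbb Q$ such that $D^T\mu$ and $D^TJ$ are integer valued, $\sum|\mu|\le2^T$, and $|J|\le2^T$. Its $m$-th *moment* is $\sum_\omega\mu(\omega)J(\omega)^m$.

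Moments arise from domain sizes. Fix a variable $z$, and let $\omega$ be the part of the world on the atoms that avoid $z$. Given $\omega$, the values of $z$ independently fail to extend to a match, each with the same probability $J(\omega)$. Hence $F_Q$ is the $n_z$-th moment of $J$.

The statistic can take exponentially many values, so interpolation does not recover its distribution. Its residues, however, can be recovered.

**Lemma 1.** *Let $r$ be a power of a prime $q\nmid D$. For a system of size $T$, the total weight of each class $\{J\equiv c \bmod r\}$ can be computed exactly in time $\mathrm{poly}(T,r)$ from the moments of order at most $\mathrm{poly}(T,r)$.*

Because these weights are exact, they can be reduced modulo a different prime. This leads to the main lemma, in which $J_s$ is meant to be the statistic after individuals are replaced by $s$ copies.

**Lemma 2.** *Let $(\Omega,\mu,J_s)$, $s\ge1$, be systems of size $\mathrm{poly}(T,s)$. Assume the following.*

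1. *For every prime $q\nmid2D$, if $s\equiv s' \pmod{q-1}$ then $J_s\equiv J_{s'}\pmod q$.*
2. *For every prime $p\nmid2D$ there is a system $(\Omega_p,\mu_p,\tilde J_p)$ of size $\mathrm{poly}(T,p)$, with an action of a $p$-group that preserves $\mu_p$ and $\tilde J_p$. Its fixed points are in bijection with $\Omega$, and on them $\tilde J_p=J_p$ and $\mu_p\equiv\mu\pmod p$.*

*Then, for odd $s$, the $m$-th moment of $J_s$ can be computed in time $\mathrm{poly}(T,s,m)$ with an oracle that, given $p$ and $k$ in unary, returns the $k$-th moment of $\tilde J_p$.*

For queries, the lemma creates new variables.

**Proposition 1.** *Fix rational probabilities $\pi$ and distinct variables $x,z$ of $Q$. Let $Q'$ result from adding a new variable to every atom that contains both $x$ and $z$. Then $F_{Q'}$, with an odd size for the new variable, reduces to $F_Q$. The oracle calls change only $n_z$ and $n_x$, and they replace $n_x$ by odd multiples of it.*

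An atom is *maximal* if no other atom contains it. In a *colored instance*, each domain is partitioned into a fixed number of colors whose sizes are input. An atom is *adjustable* if its probability may depend on the colors of its arguments, and these probabilities are arbitrary rationals in the input.

**Proposition 2.** *Fix rational probabilities $\pi$. Let $\mathcal A$ be a set of maximal atoms, each with at least two variables and with $|1-\pi_a|\notin\{0,1\}$. Then colored instances of $Q$ in which the atoms of $\mathcal A$ are adjustable reduce to $\mathbf n\mapsto F_Q(\mathbf n;\pi)$.*

In particular, such an atom can be deleted by setting its probability to $1$. Appendix A proves these four statements.

## 5 Complexity of Fixed Models

### 5.1 A Dichotomy at Every Fixed Weight

**Definition 2.** The *trace* of an atom on a set $U$ of variables is its intersection with $U$. A query *contains* a query $H$ if $H$ consists of the traces of some of its atoms on some $U$. We consider three patterns:

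- the *cycles* $C_k=\{x_1x_2,\,x_2x_3,\dots,x_kx_1\}$, for $k\ge3$;
- the *ladder* $\{xy,\,xyz,\,yzw,\,zw\}$;
- the *fan* $\{xy,\,yz,\,zw,\,xyzw\}$.

**Theorem 1.** *If $Q$ contains no cycle, ladder or fan, then $F_Q$ is computable in polynomial time, even with $\pi$ as input. Otherwise, for every fixed choice of rationals $\pi_a\in(0,1)$, the function $\mathbf n\mapsto F_Q(\mathbf n;\pi)$ is $\#\mathrm P_1$-hard, and counting the models of $Q$ is $\#\mathrm P_1$-complete.*

Thus no choice of nondegenerate rational weights makes a hard query easy. The ladder and the fan are $\beta$-acyclic, since their atoms are intervals in the order $x,y,z,w$. The boundary therefore does not lie at $\beta$-acyclicity. We prove Theorem 1 in Appendix B.

### 5.2 Transitivity and Triangle-Free Graphs

Lemma 2 also applies to sentences about a single relation. A *source* of a relation $E$ is an element $x$ such that $E(y,x)$ holds for no $y$.

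**Theorem 2.** *Given $n$ and $m$, it is $\#\mathrm P_1$-complete to count each of the following objects on $\{1,\dots,n\}$:*

1. *triangle-free graphs in which vertex $1$ has degree $m$;*
2. *partial orders with exactly $m$ minimal elements;*
3. *transitive relations with exactly $m$ sources.*

The second parameter is not an edge count, so it does not act as a weight. It supplies the moments needed in Lemma 2. The proof is in Appendix C.

## 6 Lower Bounds over a Single Domain

We now let all variables range over one domain, so that a model defines a single sequence of numbers.

**Theorem 3.** *Let the only input be the common domain size $n$.*

1. *Counting the models of the query with atoms*
$$R_1(x,y),\ R_2(y,z),\ R_3(z,x),\ U_1(x,\mathbf u_1),\ U_2(y,\mathbf u_2),\ U_3(z,\mathbf u_3),$$
*where $\mathbf u_i$ consists of $3i$ fresh variables, is $\#\mathrm P_1$-complete.*
2. *Consider the MLN whose only formula is $R_1(x,y)\wedge R_2(y,z)\Rightarrow R_3(z,x)$. For every fixed positive rational multiplicative weight other than $1$, its partition function is $\#\mathrm P_1$-hard.*

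The first part answers the question on unweighted conjunctive queries in the exact setting of [5]. The proof is in Appendix D.

## 7 Conclusion

Domain sizes alone can simulate variable weights. As a consequence, the liftability of a self-join-free query over typed domains depends only on its hypergraph, and unweighted counting is already hard whenever weighted counting is. Theorems 1 and 2 use at least two independent size parameters. We do not resolve the unweighted count of $C_k$ when all sizes are equal, or the total numbers of triangle-free graphs and partial orders on $n$ points.

## Appendix A: Proofs for Section 4

### A.1 Preliminaries

**Fixed points.** If a $p$-group acts on a finite set, the sum of an invariant function is congruent modulo $p$ to its sum over the fixed points, because every other orbit has size divisible by $p$. The values may be rationals with denominators prime to $p$, or polynomials with such coefficients.

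**Primes in progressions.** Linnik's theorem [17] states that, for coprime $a$ and $m$, there is a prime congruent to $a$ modulo $m$ of size at most $Cm^L$, where $C,L$ are absolute constants. Apply it with modulus $m\ell$, for a prime $\ell>m$, and with distinct nonzero residues modulo $\ell$. This gives, for any $K$, at least $K$ primes in the progression that do not divide $2D$ and have size $\mathrm{poly}(m,K)$. They can be found by exhaustive search.

**Chinese remaindering.** A rational with a known denominator and a numerator of at most $K$ bits can be recovered from its residues modulo $K+2$ primes that do not divide the denominator.

**Packing.** Let $P(\lambda_1,\dots,\lambda_k)$ have nonnegative integer coefficients with sum at most $2^b$, and total degree at most $d$. If $s>b+d\ge1$, then $P$ can be recovered from its value at $\lambda_c=2^{s^c}-1$. Indeed, as a polynomial in $\lambda_k$, its coefficients evaluate to at most $2^{b+ds^{k-1}}<\lambda_k$. They are therefore the digits of the value in base $\lambda_k$, and we recurse.

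### A.2 Proof of Lemma 1

Let $h(X)=\binom{X-c-1}{r-1}$. By Lucas' theorem, for integers $X>c$ we have $h(X)\equiv1\pmod q$ if $X\equiv c\pmod r$, and $h(X)\equiv0\pmod q$ otherwise. By $q$-adic continuity, the same holds for all rationals with denominator prime to $q$.

The polynomial $H=1-(1-h^K)^K$ is then congruent to the indicator of $X\equiv c \pmod r$ modulo $q^K$. Its degree is less than $K^2r$, so the moments give $\sum\mu H(J)$. This is the desired weight modulo $q^K$. Multiplied by $D^T$, that weight is an integer of absolute value at most $(2D)^T$. Choosing $q^K>2(2D)^T$ determines it. ∎

### A.3 Proof of Lemma 2

Since $s$ is odd, there are enough primes $q\equiv2\pmod s$ of polynomial size. Fix one with $q\nmid2D$, and note that $\gcd(s,q-1)=1$. Let $B_c$ be the $\mu$-weight of $\{J_s\equiv c \bmod q\}$.

Take a prime $p\equiv s\pmod{q-1}$ with $p\nmid2D$. Lemma 1 computes the $\mu_p$-weight $A_c$ of $\{\tilde J_p\equiv c \bmod q\}$ exactly. Passing to fixed points, and then using assumption 1, gives
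$$A_c\equiv\sum_{\omega:\ J_p(\omega)\equiv c \bmod q}\mu(\omega)=B_c\pmod p.$$
The number $B_c$ does not depend on $p$. Polynomially many primes $p$ in this progression therefore determine it exactly. Next,
$$\sum_\omega\mu(\omega)J_s(\omega)^m\equiv\sum_{c=0}^{q-1}B_c\,c^m\pmod q.$$
The left side does not depend on $q$, so polynomially many primes $q$ determine it. ∎

### A.4 Proof of Proposition 1

Let $\Omega$ be the set of worlds on the atoms avoiding $z$, with their probabilities $\mu$. These atoms are the same in $Q$ and $Q'$. Let $J_s(\omega)$ be the probability, given $\omega$, that a given value of $z$ is in no match of $Q'$ when the new variable has size $s$. Then $F_{Q'}$ is the $n_z$-th moment of $J_s$.

For assumption 1 of Lemma 2, condition also on the atoms that contain $z$ but not $x$. The $s$ values of the new variable then fail independently, each with the same probability $\eta$. Thus $J_s=\mathbb E\,\eta^s$, where all numbers involved lie in $\mathbb Z[1/D]$. Fermat's little theorem gives the required periodicity.

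For assumption 2, take $Q$ with each value of $x$ replaced by a block of $p$ values. Let $\Omega_p$ be the worlds on the atoms avoiding $z$, and let $\tilde J_p$ be the conditional failure probability of one value of $z$. Its moments are values of $F_Q$. The group $(\mathbb Z/p)^{n_x}$ rotates the blocks independently. A fixed world is obtained from a unique $\omega\in\Omega$ by copying each value of $x$.

Each factor of $\mu(\omega)$ appears in the weight of this fixed world either once or $p$ times, so $\mu_p\equiv\mu\pmod p$. The copies have independent tuples exactly in the atoms containing both $x$ and $z$. The position within a block therefore plays the role of the new variable, and $\tilde J_p=J_p$. ∎

### A.5 Proof of Proposition 2

**Variable probabilities.** Let $a=\{x_1,\dots,x_r\}\in\mathcal A$ and $i_1=x_1$. For $j=1,\dots,r-1$, create a variable $i_{j+1}$ by Proposition 1 with $(x,z)=(i_j,x_{j+1})$. Do this for every $a\in\mathcal A$. The role of $z$ is always played by an original variable. Hence the new variables have odd sizes in all calls, and the reductions compose.

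The variable $i_r$ occurs exactly in the atoms containing $a$, that is, only in $a$. Give it odd size $s_a$, and give the intermediate variables size $1$. This replaces $\pi_a$ by $1-(1-\pi_a)^{s_a}$. These values are distinct, so interpolation recovers $F_Q$ as a polynomial in $(\pi_a)_{a\in\mathcal A}$. Substituting $\pi_a=\theta_a/(1+\theta_a)$ and clearing denominators gives
$$Z(\theta)=\sum_{\omega\text{ without a match}}\mu(\omega)\prod_{a\in\mathcal A}\theta_a^{|\omega_a|}.$$
Here $|\omega_a|$ is the number of tuples of $a$ that are present, and $\mu$ is the probability of the part of $\omega$ outside $\mathcal A$.

**Colors.** Assign distinct powers of two $e(x,c)$ to the pairs of a variable and a color. Let $p\nmid D$ be a prime larger than the number of tuples of the colored instance. Replace each value of $x$ of color $c$ by a block of size $p^{e(x,c)}$, and rotate all blocks independently.

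The fixed worlds are the blow-ups of colored worlds, and a blow-up has a match exactly when the colored world does. Blowing up preserves $\mu$ modulo $p$. A tuple of $a$ with colors $(c_x)_{x\in a}$ becomes $p^{\sum_x e(x,c_x)}$ tuples, and these exponents distinguish the color combinations.

The base-$p$ digits of the exponent of $\theta_a$ thus count the present tuples of each color combination. So $Z$ gives, modulo $p$, the total $\mu$-weight of the colored worlds without a match that have any prescribed counts. Chinese remaindering gives these weights exactly, and they determine the failure probability for all colored probabilities. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Tractable Queries

Suppose $Q$ contains no cycle, ladder or fan. Call two variables *adjacent* if they share an atom. Three pairwise adjacent variables share an atom, since otherwise $Q$ contains $C_3$. The adjacency graph is chordal, since an induced cycle of length $k\ge4$ would give $C_k$.

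Write $y\to z$ if there is a third variable $u$, the *witness*, such that $yz$, $zu$ and $yzu$ all occur as traces on $\{y,z,u\}$.

**Claim 1.** *Some variable has no outgoing arrow.*

*Proof.* We first exclude $y\to z\to y$. Let the witnesses be $u$ and $u'$. Take an atom $a$ containing $z,u$ but not $y$, and an atom $a'$ containing $y,u'$ but not $z$. If $u'\in a$, then $zu'$, $yu'$ and $yz$ are traces on $\{y,z,u'\}$, which gives $C_3$. So $u'\notin a$, and symmetrically $u\notin a'$.

On $\{u,z,y,u'\}$ we thus have the traces $uz$ and $yu'$. If $uzy$ and $zyu'$ both occur, we have a ladder. Otherwise, by symmetry, $uzy$ does not occur. Then the atom containing $y,z,u$ has trace $uzyu'$, and the atom containing $y,z$ but not $u'$ has trace $zy$. This is a fan.

Next, let $y\to z\to w$ with $y,w$ distinct and adjacent. We show that $y\to w$. Some atom contains $y,z,w$, and there are two cases.

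- *The trace $yz$ does not occur on $\{y,z,w\}$.* Let $u$ witness $y\to z$. The atoms with traces $yz$ and $yzu$ on $\{y,z,u\}$ contain $w$, so $u\ne w$. The atom with trace $zu$ also contains $w$, since otherwise $u$ witnesses $w\to z$. Hence $u$ witnesses $y\to w$.
- *The trace $yz$ occurs on $\{y,z,w\}$.* Then $zw$ does not occur, as it would give $w\to z$. Neither does $yw$, as it would give $z\to y$. So an atom containing $w$ contains $y$ exactly when it contains $z$. A witness of $z\to w$ therefore differs from $y$ and witnesses $y\to w$.

In a chordal graph, every cycle has two adjacent vertices that are two steps apart along it. This is clear for triangles, and otherwise follows by taking a shortest chord. A shortest directed cycle could therefore be shortened. So there is no directed cycle, and the claim follows. ∎

Fix such a variable $y$. Let $K_1,\dots,K_r$ be the connected components of the other variables under the atoms that avoid $y$.

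**Claim 2.** *All atoms that contain $y$ and meet $K_i$ have the same trace $X_i$ on $K_i$.*

*Proof.* Otherwise there are $z,u\in K_i$ and an atom $b\ni y,z$ such that $u\notin b$ and $u$ is adjacent to $y$. Choose them so that a shortest path $z=z_0,\dots,z_k=u$ through atoms avoiding $y$ has minimum length. No interior $z_j$ is adjacent to $y$, since it could replace $z$ if $z_j\in b$, and $u$ otherwise.

If no atom contains $y,z,u$, then $y,z_0,\dots,z_k$ carry $C_{k+2}$. If some atom contains all three and $k\ge2$, then $z_0,\dots,z_k$ carry $C_{k+1}$. If some atom contains all three and $k=1$, then $y\to z$. Each case is a contradiction. ∎

We compute $F_Q$ by induction on the number of variables. Empty domains give $F_Q=1$, and an empty atom only multiplies the probability of a match by $\pi_a$. Put $X_i=\emptyset$ if no atom containing $y$ meets $K_i$.

Let $N_i$ be the number of assignments to $X_i$ that extend to a match of the atoms inside $K_i$. The $N_i$ are independent and polynomially bounded. Add to the atoms inside $K_i$ one atom on $X_i$, with probability $\xi$. The resulting query has fewer variables, contains no forbidden pattern, and fails with probability $\mathbb E(1-\xi)^{N_i}$. Interpolation gives the law of $N_i$.

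Now condition on all atoms that avoid $y$. If some $N_i$ is zero, there is no match. Otherwise the values of $y$ fail independently. By Claim 2, each fails with probability $F_{Q_0}$, where $Q_0$ consists of the atoms containing $y$, with $y$ removed and each nonempty $X_i$ merged into one variable of size $N_i$. This query is contained in $Q$ and has fewer variables. Averaging $F_{Q_0}^{n_y}$ over $(N_1,\dots,N_r)$ gives $F_Q$. The recursion has constant depth, so it takes polynomial time.

### B.2 Reduction to Three Types

Suppose $Q$ contains a forbidden pattern, and choose a cycle if there is one. Give all variables outside the pattern size $1$. Merge equal atoms by multiplying their probabilities, and remove empty atoms.

A unary atom on $x$ replaces $n_x$ by a binomial random size. This is a triangular transformation with nonzero diagonal, so it can be inverted, and unary atoms can be removed as well.

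If the pattern is a cycle, every other remaining atom is contained in no atom of the cycle. We delete these atoms from largest to smallest by Proposition 2, which leaves $C_k$.

Otherwise there is no cycle, and the variables are $x,y,z,w$. Both the ladder and the fan have the traces $xy,yz$ on $\{x,y,z\}$. So the atoms $xz$ and $xzw$ would create $C_3$, and symmetrically so would $yw$ and $xyw$. The atom $xw$ would create $C_4$ with the fan, and $C_3$ on $\{x,z,w\}$ with the ladder. If $xyz$ and $yzw$ are both present, we delete $xyzw$ if it is present. Up to symmetry, two types remain:

- **Type I:** $xy,\ zw,\ xyz,\ yzw$, and possibly $yz$.
- **Type II:** $xy,\ zw,\ yz,\ xyzw$, and possibly $xyz$.

Let $\rho,\rho',\sigma$ be the probabilities of $xy,zw,yz$. In Type II, let $\sigma'$ be that of $xyz$. A missing optional atom has probability $1$. Define
$$\phi_{\rm I}(A,B)=1-\sigma(1-A)(1-B),\qquad \phi_{\rm II}(A,B)=1-\sigma+\sigma A(1-\sigma'+\sigma'B).$$
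Both have the form $\phi=c_{00}+c_{10}A+c_{01}B+c_{11}AB$. The determinant $c_{00}c_{11}-c_{10}c_{01}$ equals $-\sigma$ and $(1-\sigma)\sigma\sigma'$, respectively, so it is nonzero.

### B.3 Hardness of Types I and II

Fix $f\in\#\mathrm P_1$ and an input $n$. We express $f(n)$ as the number of solutions of a system of equations. The values of $y$ will then generate an almost uniform assignment, and the values of $z$ will test it.

**Claim 3.** *There is $M_0=\mathrm{poly}(n)$ such that, for every prime $p$ larger than a constant, one can construct in time $\mathrm{poly}(n,p)$ a system*
$$E_\kappa\big(P_1(v+h_{\kappa1}),\dots,P_c(v+h_{\kappa c})\big)=0\qquad(0\le v\le n_\kappa)\tag{1}$$
*with exactly $f(n)$ solutions $P_1,\dots,P_c:\{0,\dots,M_0-1\}\to\mathbb F_p^*$. The $E_\kappa$ are multilinear, the shifts are nonnegative, and all arguments are in range. Both $c$ and the number of indices $\kappa$ are bounded in terms of $f$.*

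*Proof.* The number $f(n)$ counts the strings of a given polynomial length that a deterministic one-tape verifier accepts. Consider its tableau, with rows of width $W$ bordered by end markers that the head never visits. We may assume that the verifier finishes on a fixed cell and then idles. Concatenate the rows into a word $\tau\in\Sigma^{M_0}$.

Accepting tableaux are characterized by two kinds of conditions. First, on each of a bounded number of intervals, the symbols lie in a prescribed subset of $\Sigma$. This describes the first row, the first marker of the second row, and the accepting cell. Second,
$$\tau(v+W+1)=\delta(\tau(v),\tau(v+1),\tau(v+2))\qquad(0\le v\le M_0-W-2),$$
where the local rule $\delta$ preserves end markers.

Identify $\Sigma$ with a subset of $\mathbb F_p^*$. Membership in $\Sigma$ is a polynomial equation of degree $|\Sigma|$. By interpolation on $\Sigma^4$, each other condition is an equation in at most four entries, of degree at most $|\Sigma|$ in each. Introduce $c=4|\Sigma|$ copies of $\tau$, with the equations $P_i(v)=P_1(v)$. Reserve $|\Sigma|$ copies for each of the four entries, and replace powers by products of distinct copies. ∎

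Put $N_0=cM_0$ and $M=M_0(N_0+1)$. Choose a prime $p\equiv1\pmod{2M}$ of polynomial size with $p\ge100M^4$. We also take $p$ larger than a suitable constant depending on $f$ and the probabilities. In particular, $p>D$ and the determinant of $\phi$ is nonzero modulo $p$. Let the integer $\gamma$ be a primitive root, and let $g=\gamma^{2M}$. It generates the subgroup $G$ of index $2M$ in $\mathbb F_p^*$.

Call $B\in\mathbb F_p$ *bad* if $c_{00}+c_{01}B=0$, or $c_{10}+c_{11}B=0$, or $\phi(A,B)=0$ for some $A\in G$. As the determinant is nonzero, at most $|G|+2$ values are bad. Since $M(|G|+2)<p-1$, we can find $b\in\{1,\dots,p-1\}$ such that none of $B_v=b\gamma^v$, $0\le v<M$, is bad.

**Claim 4.** *Let $d\sim\mathrm{Bin}(p^3,\rho)$. Every nontrivial character of $(\mathbb F_p^*)^M$ has expectation of absolute value at most $1/2$ at the vector $(\phi(g^d,B_v))_{v<M}$.*

We prove this claim at the end of the subsection.

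**The colored instance.** The variable $y$ has one color for each unknown $P_i$, and one *multiplier* color for each $\kappa$. Each color has $K$ elements, where $K$ is chosen below. The variable $z$ has one color $j$, of size $L_j$, for each monomial of each $E_\kappa$. For such a $j$, the *active* pairs of colors are:

- $(i,j)$, if $P_i$ occurs in the monomial, with parameters $(h,\ell)=(h_{\kappa i},0)$;
- $(\kappa,j)$, with parameters $(h,\ell)=(0,M_0)$.

The domain of $x$ consists of a point $x_0$ and a set $X$ of size $p^3$. The domain of $w$ consists of a point $w_0$, sets $W_\kappa$ of size $n_\kappa$, and a set $W'$ of size $N_0$. For an active pair, let $\beta(w)$ equal $b\gamma^h$ at $w_0$, $\gamma$ on the set $W_\kappa$ belonging to $j$, $\gamma^\ell$ on $W'$, and $1$ elsewhere.

By Proposition 2, we may prescribe the probabilities that tuples of maximal atoms are *absent*. We set them to $1$, except for the following tuples in which the colors of $(y,z)$ are active.

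- In Type I, an $xyz$-tuple with $x\in X$ gets $g$, and a $yzw$-tuple gets $\beta(w)$.
- In Type II, an $xyzw$-tuple gets $\beta(w)$ if $x=x_0$. It gets $(g-1+\sigma')/\sigma'$ if $x\in X$ and $w=w_0$.

We can also condition on all tuples $(x_0,y)$ and $(z,w_0)$ being present. To do so, give each color of $y$ a companion in which all prescribed values involving $x_0$ are $1$. An element of the companion behaves as if $(x_0,y)$ were absent. Conditioning on its presence thus amounts to taking $1/\rho$ times the original color, minus $(1-\rho)/\rho$ times the companion. Treat $z$ and $w_0$ in the same way. Expanding over all elements, and grouping terms by color sizes, gives polynomially many colored instances.

Let $d_y$ be the number of neighbors of $y$ in $X$. Let $v_z$ and $t_z$ be the numbers of neighbors of $z$ in its set $W_\kappa$ and in $W'$. Given the relations $xy$ and $zw$, the pairs $(y,z)$ fail independently. An active pair fails with probability $\phi(g^{d_y},B_{h+v_z+\ell t_z})$, and any other pair fails with probability $1$. Define
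$$P_i(v)=\prod_{y\text{ of color }i}\phi(g^{d_y},B_v),$$
and define $\Lambda_\kappa(v)$ in the same way from the multiplier color $\kappa$. The conditional failure probability is then $\mathbb E\prod_jF_j^{L_j}$, where the expectation is over the $d_y$ and
$$F_j=\mathbb E_{v,t}\Big[\Lambda_\kappa(v+M_0t)\prod_{P_i\text{ in monomial }j}P_i(v+h_{\kappa i})\Big].$$
Here $v\sim\mathrm{Bin}(n_\kappa,\rho')$ and $t\sim\mathrm{Bin}(N_0,\rho')$ are independent.

Let $J$ be the sum of the $F_j$, each multiplied by an integer representing the coefficient of its monomial. There are boundedly many colors $j$, so the mixed moments give the moments of $J$. By Lemma 1, we obtain $\Pr(J\equiv0 \bmod p)$ exactly.

**Reading off $f(n)$.** Modulo $p$,
$$J=\sum_{\kappa,v,t}\alpha_{\kappa vt}\,\Lambda_\kappa(v+M_0t)\,E_\kappa\big(P_1(v+h_{\kappa1}),\dots,P_c(v+h_{\kappa c})\big).$$
The coefficients $\alpha_{\kappa vt}$ are products of binomial probabilities. They are nonzero modulo $p$, because $p>\max(D,M)$.

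Suppose first that all entries of the $P_i$ and $\Lambda_\kappa$ are independent and uniform in $\mathbb F_p^*$. If (1) holds, then $J=0$. Otherwise, given the $P_i$, the value $J$ is a sum of $k\ge N_0+1$ independent uniform elements of $\mathbb F_p^*$. By orthogonality of additive characters, it vanishes with probability $\frac1p+(1-\frac1p)(1-p)^{-k}$. Hence $\Pr(J=0)$ is within $\varepsilon=(p-1)^{-N_0-1}$ of
$$\frac1p+\Big(1-\frac1p\Big)\frac{f(n)}{(p-1)^{N_0}}.\tag{2}$$

Now consider the actual distribution of these entries, of which there are $N=O(M)$. By Claim 4 and the independence of the $d_y$, every nontrivial character has expectation of absolute value at most $2^{-K}$. By Fourier inversion, the probability of any event is within $p^N2^{-K}$ of its uniform value. Choose a polynomially large $K$ that makes this at most $\varepsilon$. The total error $2\varepsilon$ is less than half the spacing of the possible values of (2). Rounding recovers $f(n)$.

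*Proof of Claim 4.* We use Weil's bound [18, Theorem 5.41]. If $\chi$ is a multiplicative character of $\mathbb F_p$ of order $e>1$, and a polynomial $R$ has $k$ distinct roots in its splitting field and is not a constant times an $e$-th power, then $|\sum_t\chi(R(t))|\le(k-1)\sqrt p$.

Let $\chi$ have order $p-1$. A nontrivial character of $(\mathbb F_p^*)^M$ has components $\chi^{k_v}$, with $0\le k_v<p-1$ not all zero. Put
$$R(t)=\prod_v\phi(t^{2M},B_v)^{k_v}.$$
Each $\phi(\cdot,B_v)$ is linear with a nonzero root, and these roots are distinct because the determinant is nonzero. The polynomials $\phi(t^{2M},B_v)$ are therefore squarefree and pairwise coprime. So Weil's bound applies with $k\le2M^2$. For $d$ uniform modulo $|G|$, the expectation has absolute value at most $2M^2\sqrt p/(p-1)\le1/4$.

For a nontrivial $|G|$-th root of unity $\zeta$, we have $|1-\rho+\rho\zeta|^2\le1-16\rho(1-\rho)/p^2$. By Fourier expansion modulo $|G|$, using $d\sim\mathrm{Bin}(p^3,\rho)$ changes the expectation by at most $p\,e^{-8\rho(1-\rho)p}\le1/4$. ∎

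### B.4 Hardness of Cycles

For a graph $G$ with vertex colors $1,\dots,6$, let
$$I(G;\lambda)=\sum_{S\text{ independent}}\ \prod_{v\in S}\lambda_{\mathrm{color}(v)}.$$

**Claim 5.** *Consider, on each six-colored set of $N\ge2$ points, a family of at most $2^{N^2}$ structures, each with an associated graph on these points. Suppose that every connected bipartite graph between the odd and even colors is associated with exactly $k$ structures, for a fixed $k\ge1$. Then computing $\sum I(G;\lambda)^m$ over the family, given the color sizes, $m$ and positive integers $\lambda_c$, is $\#\mathrm P_1$-hard.*

*Proof.* Let $\Lambda$ be the least power of two above $N^4$, and put $\lambda_c=\Lambda^{5^7+5^c}$. The monomials of degree at most four become distinct powers of $\Lambda$ below $\Lambda^{5^8}$, and their coefficients are less than $\Lambda$. All other monomials vanish modulo $\Lambda^{5^8}$, which is a prime power of polynomial size. Lemma 1 thus counts the structures by all coefficients of degree at most four.

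The coefficients of degree two determine the number of edges within each color and between any two colors. Give colors $5$ and $6$ one vertex each. Select the bipartite graphs between odd and even colors in which these two vertices are adjacent to the whole opposite side, and no edge joins colors $1$ and $4$. These graphs are connected, and their edges between colors $12$, $23$ and $34$ are arbitrary.

The coefficient $t$ of $\lambda_1\lambda_2\lambda_3\lambda_4$ counts the paths of non-edges through colors $1,2,3,4$. So we obtain $\mathbb E\,2^{-t}$ for three uniformly random relations. This is the failure probability of the fan at probabilities $1/2$, which is hard by Section B.3. ∎

All atoms of a cycle are adjustable by Proposition 2. For $C_3=\{xy,yz,zx\}$, let $x$ range over the odd colors and $y$ over the even colors, and put $n_z=m$. Give $xy$ probability $1/2$, and join $z$ to a point of color $c$ with probability $\lambda_c/(1+\lambda_c)$. Up to a known factor, the failure probability is $\sum I(G;\lambda)^m$ over all bipartite graphs on these sides. Claim 5 applies.

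Finally, we reduce $C_k$ to $C_{k+1}$. Pick an atom of $C_{k+1}$, and let its variables have sizes $i$ and $j$. By varying its probability we obtain
$$Z_{ij}(\theta)=\sum_{R\subseteq[i]\times[j]}\theta^{|R|}\Pr(\text{no match}\mid R).$$
Points isolated in $R$ are in no match. The corresponding sum over the relations $R\subseteq[n]\times[n]$ without isolated points is therefore $\sum_{i,j}(-1)^{i+j}\binom ni\binom njZ_{ij}(\theta)$. Its coefficient of $\theta^n$ comes from the perfect matchings, and equals $n!\,F_{C_k}$.

This proves hardness in all cases. Unweighted counting lies in $\#\mathrm P_1$, since a world can be guessed and checked. ∎

## Appendix C: Proof of Theorem 2

Membership is again clear. Associate with a partial order its comparability graph, and let $I(G)$ be the number of independent sets of $G$. For triangle-free graphs, or for partial orders, let $a(N,m)=\sum I(G)^m$ over the structures on $N$ points. We first obtain $a$ from each of the three oracles.

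1. The neighbors of vertex $1$ are pairwise nonadjacent, and each chooses an independent set among the non-neighbors. So the first count, for $n=N+m+1$, is $\binom{N+m}m a(N,m)$.
2. Let $P(n,j)$ count the partial orders with $j$ minimal elements. If $m$ specified elements are minimal, each chooses an up-set of the remaining order, and up-sets correspond to antichains. Hence $\sum_j\binom jmP(N+m,j)=\binom{N+m}m a(N,m)$.
3. The same identity for sources gives the $m$-th moment of the number of successor-closed sets of a transitive relation on $N$ points. Such a relation consists of a partition into classes, a partial order on the classes, and a choice of loop for each singleton class. The moment is thus $\sum_k c(N,k)a(k,m)$, where $c(N,k)=\frac{N!}{k!}[t^N](e^t-1+t)^k$. Since $c(N,N)=2^N$, this triangular system gives $a$ for partial orders.

The statistic $I$ is multiplicative over components. Taking the logarithm of the exponential generating function in $N$ therefore gives the same moments over *connected* structures.

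We now apply Lemma 2 with $D=1$. Let $\Omega$ be the connected structures on a six-colored set of $N\ge2$ points, with unit weights, and let
$$J_s(G)=I(G;\lambda),\qquad \lambda_c=2^{s^c}-1.$$
Assumption 1 holds by Fermat's little theorem.

For assumption 2, replace each point of color $c$ by a block of size $p^c$. Let $\Omega_p$ be all connected structures on the new set, with unit weights and statistic $I$, and rotate the blocks independently. In a fixed structure, all pairs from two given distinct blocks are related in the same way.

Moreover, each block is independent. For partial orders, this holds because an orbit of automorphisms of a finite order is an antichain. For graphs, connectivity gives each block a vertex adjacent to all of it, so an internal edge would form a triangle. The fixed structures are therefore exactly the blow-ups of members of $\Omega$. An independent set of a blow-up chooses an independent set of blocks and a nonempty subset of each, so the blow-up of $G$ has $J_p(G)$ independent sets.

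Lemma 2 now evaluates $\sum_{G\in\Omega}I(G;\lambda)^m$ at $\lambda_c=2^{s^c}-1$, for an odd $s>N^2+2Nm$. By packing, this value determines the whole polynomial. A connected bipartite graph with at least two vertices is triangle-free, and is the comparability graph of exactly two partial orders. Claim 5 applies with $k=1$ or $k=2$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The Unweighted Query

Call a point *active* for $U_i$ if it is the first coordinate of some tuple of $U_i$. A point is active in $\lambda_i=2^{n^{3i}}-1$ ways and inactive in one way. The number of worlds without a match is therefore
$$\sum_{k_1,k_2,k_3\le n}2^{3n^2}F_{C_3}(k_1,k_2,k_3;\tfrac12)\prod_{i=1}^3\binom n{k_i}\lambda_i^{k_i}.$$
As a polynomial in $\lambda$, this has degree at most $3n$ and nonnegative integer coefficients with sum at most $2^{3n^2+3n}$. For $n\ge5$, packing with $s=n^3$ recovers all the values of $F_{C_3}$ that appear. Theorem 1 gives hardness, and membership is clear. ∎

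### D.2 The Markov Logic Network

Let $u=a/b\ne1$ be the reciprocal of the weight, with $a,b$ positive integers. After complementing $R_3$, the partition function is, up to a known factor,
$$Z_n=\sum_\omega u^{t(\omega)},$$
where $t(\omega)$ is the number of matches of $C_3$. View a world as a tripartite graph on three copies of the domain.

**Recovering the number of tuples.** Let $H$ be the set of absent tuples, and let $\kappa(H)=n^3-t(\omega)$. Each tuple lies in $n$ triples, and two tuples share at most one triple. Hence
$$\kappa(H)=n|H|-h(H),\qquad0\le h(H)\le|H|^2,\qquad\kappa(H)\ge n|H|/3,$$
where $h(H)$ does not depend on the isolated vertices of $H$. Grouping by the non-isolated vertices shows that $c_j(n)=\sum_{|H|=j}u^{h(H)}$ is a polynomial in $n$ of degree at most $2j$. Also,
$$u^{-n^3}Z_n=\sum_ju^{-nj}c_j(n).$$

Fix an absolute value with $|u|>1$. If $u>1$, take the usual one. Otherwise, take the $\ell$-adic one for a prime $\ell$ dividing the reduced denominator of $u$.

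Let $j<K$ and $n\ge CK^2$, for a large constant $C$. Suppose that $c_0(n),\dots,c_{j-1}(n)$ are known. Subtracting their terms and multiplying by $u^{nj}$ gives $c_j(n)$ with error $\sum_{|H|>j}u^{nj-\kappa(H)}$. For $|H|=i>j$ we have $\kappa(H)-nj\ge n(i-j)/6$. This follows from $h\le i^2$ when $i\le6K$, and from $\kappa\ge ni/3$ otherwise. There are at most $(3n^2)^i$ such sets, so the error has absolute value at most
$$2(3n^2)^K|u|^{-n/6}.$$

On the other hand, $b^{j^2}c_j(n)$ is an integer between $0$ and $(3n^2)^K(ab)^{K^2}$. For large $C$ it is therefore determined, by rounding in the usual case and by its residue modulo a power of $\ell$ in the other. Repeating this for $2K$ values of $n$ gives the polynomials $c_j$ for all $j<K$. Since $K$ is arbitrary, we obtain
$$Z_N(\theta)=\sum_\omega\theta^{|\omega|}u^{t(\omega)}$$
for every domain size $N$, in time polynomial in $N$.

**Separating the domain sizes.** Given $n_1,n_2,n_3$, take a prime $p\nmid ab$ with $p>3(n_1+n_2+n_3)^2$, and put $N=n_1p+n_2p^2+n_3p^4$. Cut each of the three copies of the domain into $n_1,n_2,n_3$ blocks of sizes $p,p^2,p^4$, called colors $1,2,3$. Rotate all blocks independently.

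The fixed worlds are blow-ups, and blowing up preserves $u^t$ modulo $p$. The base-$p$ digits of the exponent of $\theta$ count tuples by their unordered pair of colors. By Chinese remaindering, we obtain the sum of $u^t$ over the colored worlds in which no tuple has two equal colors.

In such a world, a match assigns three different colors to $x,y,z$. Each allowed tuple is compatible with exactly one of the six color assignments. The sum therefore factors into six terms. By symmetry, each is $\sum u^t$ over the tripartite graphs with parts of sizes $n_1,n_2,n_3$.

Taking the positive sixth root and normalizing gives the failure probability of $\{xy,yz,zx,xyz\}$ with separate domain sizes, at probabilities $\frac12,\frac12,\frac12,1-u$. Since $u>0$ and $u\ne1$, Proposition 2 deletes the atom $xyz$. What remains is $C_3$, which is hard by Theorem 1. ∎
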